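# Security of the Trained Model in Over-the-Air Federated Learning: A Threshold for Jamming

Claude

*Autonomous unpublished manuscript*

**Abstract**—In secure and private over-the-air federated learning (SP-OTA-FL), some devices jam the uplink so that an eavesdropper cannot estimate the gradient of any one round. We ask whether this protects the model that is finally learned. We first bound the mean square error (MSE) of every estimator of the model from below, uniformly in the number of rounds. We then show, for smooth strongly convex losses over fading channels, that the value of jamming depends on one number: the mean regression coefficient of the base station's noise on the eavesdropper's. Below a threshold, hearing the whole training is only a constant factor better than hearing one round. Above a second threshold, an eavesdropper who knows the losses up to translation can run the training backward and remove all the noise that she hears. A single jammer of any power then leaves her an MSE of the order of the receiver and mini-batch noise. Both thresholds equal $3/4$ for a perfectly conditioned loss, and neither can be improved. Two jammers with non-proportional gains, active only in the first round, restore security.

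**Index Terms**—Federated learning, over-the-air computation, MSE-security, cooperative jamming, feedback.

## I. Introduction

In over-the-air federated learning (OTA-FL), devices send uncoded gradients simultaneously, and a base station (BS) updates the model with their superposition. The digital downlink can be encrypted, but the analog uplink is exposed to an eavesdropper (Eve). Yan *et al.* [1] therefore proposed SP-OTA-FL, which divides the devices into uploaders and jammers. Their scheduler enforces the MSE-security criterion of Frey *et al.* [2] in each round. Better artificial noise for a single computation was later designed in [3], [4].

The rounds of a training process are not separate computations, however. Jamming that reaches the BS enters the model, and the uploaders retransmit it in every later gradient. Meanwhile, Eve has her own record of the same jamming. This raises our question: *if every round is MSE-secure, is the trained model MSE-secure?*

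Existing work on model protection does not answer it. The authors of [5] bounded the long-run error of a prescribed family of estimators on an erasure link. The scheme in [6] uses a secret side channel to make the Fisher information of each update singular. The secrecy analysis in [7] treats the messages of different rounds as independent.

The closest ideas come from feedback coding and linear systems. The Schalkwijk–Kailath scheme and its extensions are known to be secure without further coding [8], [9], and our security floor has the same origin. Finite-horizon privacy of the initial state of a linear system was studied in [10]. It is also classical that unstable zeros govern noiseless filtering [11] and that an unstable inverse can be run backward in time [12]. We know of no earlier result that determines Eve's optimal error over an unbounded run of nonlinear, stochastic training with fading.

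### A. Contributions

- We bound the MSE of **all** estimators of the model, for any schedule and any number of rounds (Theorem 1). The bound needs no convexity and is exact for isotropic least squares.
- We find the order of Eve's limiting MSE on both sides of a threshold (Theorem 2, the main result). The attack covers non-quadratic and heterogeneous losses, fading and mini-batches. Its constant does not depend on the jamming power.
- We show that per-round MSE-security does not compose. One jammer can make any fixed number of rounds arbitrarily secure and still fail to protect the model, whereas two jammers in one round suffice (Corollaries 2 and 3).

### B. Organization

Section II gives the model, and Section III the security analysis. Section IV treats jammer selection, Section V solves an example, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model and Preliminaries

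### A. SP-OTA-FL

We follow [1]. There are $N$ devices, and the model has dimension $d$. In round $t$, each uploader $n\in\mathcal K^t\neq\emptyset$ sends $\sqrt{P_n}\,g_n^t/G$, where $g_n^t$ is its mini-batch gradient. Each jammer $n\in\mathcal J^t$ sends independent $\mathcal N(0,QP_nI/d)$ noise. The factor $Q$, which is $1$ in [1], lets us vary the jamming power. We treat $G$ as a scaling constant and do not clip gradients.

For $X\in\{B,E\}$, let $h_{n,X}^t>0$ be the gain to the BS or to Eve, and let $\sigma_X$ be the variance of the receiver noise. Put

$$p_{n,X}^t=h_{n,X}^t\sqrt{P_n},\qquad H_X^t=\sum_{n\in\mathcal K^t}p_{n,X}^t,\qquad j_X^t=\sqrt{Q/d}\,\big(p_{n,X}^t\big)_{n\in\mathcal J^t}.$$

Each receiver multiplies its signal by $G/H_X^t$. At the BS, this is the channel-weighted post-processing of [1]. The BS and Eve obtain, respectively,

$$\tilde g^t=\sum_n w_n^tg_n^t+r_B^t,\qquad z^t=\sum_n v_n^tg_n^t+r_E^t. \tag{1}$$

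Here $w_n^t=p_{n,B}^t/H_B^t$ and $v_n^t=p_{n,E}^t/H_E^t$ for uploaders, and both weights are zero for other devices. The vector $r_X^t$ is the scaled sum of jamming and receiver noise. Starting from the public model $m^0=0$, the BS sets $m^{t+1}=m^t-\tau_t\tilde g^t$.

The amplitudes $p_{n,X}^t$ and the sets $\mathcal K^t,\mathcal J^t$ form the *channel state* of round $t$. The states are independent of the data, the jamming symbols and the receiver noise.

### B. Shared and Private Noise

The same jamming reaches both receivers. Given the state, Gaussian regression yields

$$r_B^t=b_t\,r_E^t+u^t,$$

where $r_E^t\sim\mathcal N(0,s_tI)$ and $u^t\sim\mathcal N(0,q_tI)$ are independent. Omitting the round index,

$$
\begin{aligned}
s&=\frac{G^2}{H_E^2}\big(\|j_E\|^2+\sigma_E\big),\qquad
b=\frac{H_E}{H_B}\,\frac{\langle j_B,j_E\rangle}{\|j_E\|^2+\sigma_E},\\
q&=\frac{G^2}{H_B^2}\Big(\sigma_B+\|j_B\|^2-\frac{\langle j_B,j_E\rangle^2}{\|j_E\|^2+\sigma_E}\Big).
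\end{aligned}\tag{2}
$$

We assume $s_t>0$. Thus $s_t$ measures the noise that Eve hears, and $q_t$ the noise at the BS that she does not hear. For given gains and uploaders, the security coefficient of [1] is a multiple of $s_t$.

### C. MSE-Security of the Trained Model

The secret is the optimal model $m^*\sim\mathcal N(0,\omega I)$. The mini-batch loss of device $n$ in round $t$ is $F_n^t(m-m^*)$. We write $F_n=\mathbb E F_n^t$ and $F=\frac1N\sum_nF_n$, and $F$ is minimized at $0$.

Eve knows the channel states, the learning rates and the law of the functions $F_n^t$. So she knows the shape of the losses but not their location. For least squares with a common loss, this means knowing the feature covariance. She does not hear the downlink.

**Definition 1.** The security level after $T$ rounds is

$$\phi_T=\frac1d\inf_e\mathbb E\big\|e(z^0,\dots,z^{T-1})-m^*\big\|^2,$$

where the estimator $e$ may use the channel states. The sequence $\phi_T\le\omega$ is nonincreasing, and its limit is denoted by $\phi_\infty$.

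Put $x^t=m^t-m^*$ and $c_n^t=w_n^t-b_tv_n^t$. Eliminating $r_E^t$ from (1) gives

$$x^{t+1}=x^t-\tau_t\sum_nc_n^t\nabla F_n^t(x^t)-\tau_tb_tz^t-\tau_tu^t,\qquad x^0=-m^*. \tag{3}$$

Eve knows the term containing $z^t$. Since $\sum_nc_n^t=1-b_t$, the training looks to her like gradient descent with the learning rate multiplied by $1-b_t$.

## III. Security Analysis

### A. Assumptions

**Assumption 1.** The tuples $(F_n^t)_n$ take finitely many values, are i.i.d. over rounds, and are independent of $m^*$, the states and the noise. Each $F_n^t$ is $C^2$ and satisfies, everywhere,

$$\rho I\preceq\nabla^2F_n^t\preceq\theta I,\qquad \|\nabla F_n^t-\nabla F_n\|\le\vartheta,$$

where $\rho>0$. We write $\kappa=\theta/\rho$ and fix $\rho\le\lambda_-\le\lambda_+\le\theta$ with $\lambda_-I\preceq\nabla^2F\preceq\lambda_+I$.

**Assumption 2.** The learning rate is that of [1, Corollary 1], namely $\tau_t=2/(\rho t+2\theta)$. The channel states are i.i.d., with

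$$0<s_-\le s_t\le s_+,\qquad q_-\le q_t\le q_+,\qquad b_-\le b_t\le b_+.$$

With $\bar b=\mathbb Eb_t$, the aggregation is unbiased:

$$\sum_n\mathbb E[w_n^t]\nabla F_n=\nabla F,\qquad \sum_n\mathbb E[b_tv_n^t]\nabla F_n=\bar b\,\nabla F. \tag{4}$$

Condition (4) holds if the $F_n$ coincide. It also holds for arbitrary $F_n$ if the law of the state is invariant under permutations of the devices.

Under both assumptions, $\mathbb E\|m^T-m^*\|^2=O(1/T)$; see Appendix D. By the triangle inequality in $L^2$, $\phi_\infty$ is therefore also Eve's limiting MSE for the trained model $m^T$.

### B. A Security Floor for Every Schedule

We use the following form of the van Trees inequality [13]. Here $D$ denotes relative entropy.

**Lemma 1.** *Let an observation $O$ have law $P_\mu$ given $m^*=\mu$. If $D(P_\mu\|P_{\mu'})\le V\|\mu-\mu'\|^2/2$ for all $\mu,\mu'$, then every estimator satisfies $\mathbb E\|e(O)-m^*\|^2\ge d/(\omega^{-1}+V)$.*

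*Proof:* See Appendix A. ∎

Let $a_t$ be a Lipschitz constant of $x\mapsto x-\tau_t\sum_nc_n^t\nabla F_n^t(x)$ that is valid for all mini-batches. One can always take $a_t=1+\tau_t\theta(1+b_t)$.

**Theorem 1.** *Let Assumption 1 hold, and let the schedule and the learning rates be arbitrary. Define $V_T=0$ and*

$$V_t=\frac{\theta^2}{s_t}+\frac{a_t^2V_{t+1}}{1+\tau_t^2q_tV_{t+1}}. \tag{5}$$

*Then $\phi_T\ge\mathbb E\big[(\omega^{-1}+V_0)^{-1}\big]$. Equality holds if $F_n^t(x)=\theta\|x\|^2/2$ for all $n,t$ and $a_t=|1-\tau_t\theta(1-b_t)|$.*

*Proof:* See Appendix B. ∎

The only regularity used for the lower bound is that the transmitted gradients are $\theta$-Lipschitz in the model. The bound therefore also holds for nonconvex losses and clipped gradients. The second term of (5) is at most $a_t^2/(\tau_t^2q_t)$, which gives the next result.

**Corollary 1.** *If $q_0>0$, then*

$$\phi_\infty\ge\mathbb E\Big[\Big(\frac1\omega+\frac{\theta^2}{s_0}+\frac{a_0^2}{\tau_0^2q_0}\Big)^{-1}\Big]>0.$$

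Later gradients can tell Eve where $m^1$ lies relative to $m^*$. They cannot reveal the private noise that separates $m^1$ from the public starting point.

### C. The Backward Attack

Define $f_t(x)=x-\tau_t\sum_nc_n^t\nabla F_n(x)$, a map that Eve knows. Under Assumption 2 with $b_->0$, its Jacobian is symmetric and satisfies

$$\nabla f_t\succeq(1-\tau_t\theta+\tau_tb_-\rho)I\succ0. \tag{6}$$

Hence $f_t$ is a bijection of $\mathbb R^d$, and inverting it is a strongly convex problem. Eve also knows that the training ends near the optimum. She can therefore solve (3) from the last round to the first.

> **Algorithm 1: Backward attack**
>
> 1. Set $\hat x^T=0$.
> 2. For $t=T-1,\dots,0$, set $\hat x^t=f_t^{-1}(\hat x^{t+1}+\tau_tb_tz^t)$.
> 3. Output $\hat m=-\hat x^0$.

### D. The Threshold

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/4$.*

*(1) If $\bar b\le1-\dfrac{\rho}{4\lambda_-}-\varepsilon$, then*

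$$\phi_\infty\ge\Big(\frac1\omega+\frac{C_1}{s_-}\Big)^{-1},$$

*where $C_1$ depends only on $\rho,\theta,b_+,\varepsilon$.*

*(2) If $\bar b\ge1-\dfrac{\rho}{4\lambda_+}+\varepsilon$ and $b_->0$, then*

$$\phi_\infty\le C_2\,(q_++\vartheta^2),$$

*where $C_2$ depends only on $d,\rho,\theta,b_-,b_+,\varepsilon$. In particular, $C_2$ does not depend on $s_\pm$ or $\omega$.*

*Proof:* See Appendices C and D. ∎

These bounds determine the order of $\phi_\infty$. From round $0$ alone, Eve can solve $\sum_nv_n^0\nabla F_n(\hat x)=z^0$, and strong convexity gives $\phi_1\le(s_++\vartheta^2/d)/\rho^2$. Suppose that $\vartheta=0$, and that $s_t$ and $q_t$ stay within constant factors of numbers $s$ and $q$. Together with Corollary 1, we obtain

$$\phi_\infty=\begin{cases}\Theta(\min\{\omega,s\})&\text{in case (1)},\\ \Theta(\min\{\omega,s,q\})&\text{in case (2)}.\end{cases}$$

The per-round criterion of [1] thus has the right order in case (1). In case (2), it can overstate the security of the model by an unbounded factor.

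**Remark 1.** For $F(x)=\lambda\|x\|^2/2$ with any $\lambda\in[\rho,\theta]$, both thresholds equal $1-\rho/(4\lambda)$. Hence neither can be improved. If all the losses equal one quadratic form, the problem splits along its eigenvectors, and Theorem 2 applies to each eigenvalue separately. Between the two thresholds, Eve then learns the flat directions but not the steep ones.

## IV. Jammer Selection

In this section, Assumptions 1 and 2 hold, and (4) holds for one of the two reasons given after it. All gains lie in a fixed compact subset of $(0,\infty)$, and the schedule does not depend on $Q$.

### A. No Jammer

Here $b_t=0$, so Theorem 2(1) applies. Hearing the whole training improves on the error scale $\min\{\omega,s_-\}$ by at most a constant factor. This remains true when Eve's channel is better than that of the BS.

### B. One Jammer per Round

Let $j$ be the jammer of round $t$, which may change between rounds. Put

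$$\beta_t=\frac{p_{j,B}^t/H_B^t}{p_{j,E}^t/H_E^t},\qquad\bar\beta=\mathbb E\beta_t.$$

Thus $\beta_t^2$ is Eve's signal-to-jamming ratio divided by that of the BS.

**Corollary 2.** *The following hold with a constant $C$ independent of $Q,\sigma_B,\sigma_E,\vartheta$ and $\omega$.*

*(1) For every fixed $T$, $\phi_T\to\omega$ as $Q\to\infty$.*

*(2) If $\bar\beta<1-\rho/(4\lambda_-)$, and in particular if $\bar\beta<3/4$, then $\phi_\infty\ge(\omega^{-1}+C/Q)^{-1}$.*

*(3) If $\bar\beta>1-\rho/(4\lambda_+)$, and in particular if $\bar\beta\ge1$, then*

$$\phi_\infty\le C(\sigma_B+\sigma_E+\vartheta^2)\qquad\text{for every }Q>C\sigma_E.$$

*Proof:* By (2), $s_t$ is at least a constant multiple of $Q$, and

$$b_t=\beta_t\frac{\|j_E^t\|^2}{\|j_E^t\|^2+\sigma_E},\qquad q_t\le\frac{G^2}{(H_B^t)^2}\Big(\sigma_B+\sigma_E\frac{(p_{j,B}^t)^2}{(p_{j,E}^t)^2}\Big).$$

Since $b_t\le\beta_t$, the constants $a_t$ are bounded in $Q$. So (5) gives $V_0=O(1/Q)$ for fixed $T$, which proves (1). Theorem 2(1) gives (2). Finally, $b_t\to\beta_t$ uniformly as $\sigma_E/Q\to0$, so Theorem 2(2) gives (3). ∎

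Part (3) does not need a large jamming power. At fixed $Q$ and with full gradients, it says that Eve's limiting MSE vanishes with the receiver noise. The jamming in each round is unchanged in this limit.

Natural schedules fall under part (3). Suppose that the powers are equal, and that Eve's gains are i.i.d. and independent of the BS gains and the schedule. Then

$$\bar\beta=\mathbb E\Big[\frac{|\mathcal K^t|\,p_{j,B}^t}{H_B^t}\Big]\;\mathbb E[h_E]\;\mathbb E[1/h_E].$$

The product of the last two factors is at least $1$ by Jensen's inequality, whatever Eve's path loss. Hence $\bar\beta\ge1$ whenever the jammer's BS gain is at least the mean gain of the uploaders. The privacy constraint of [1] favors such jammers, because it bars the strongest devices from uploading.

### C. Two or More Jammers in the First Round

**Corollary 3.** *Suppose that $j_B^0$ and $j_E^0$ are almost surely not proportional. Then $\phi_\infty\to\omega$ as $Q\to\infty$, even if no later round is jammed. The jamming of round $0$ changes $m^T$ by only $O(\sqrt Q\,T^{-2})$ in root mean square.*

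*Proof:* By (2) and the strict Cauchy–Schwarz inequality, $s_0$ and $q_0$ grow linearly in $Q$, while $b_0$ stays bounded. Corollary 1, which does not need i.i.d. states, and dominated convergence give the first claim.

For the second, couple the runs with and without this jamming. Their models $m^1$ differ by $O(\sqrt Q)$ in root mean square. Each later update is $(1-\rho\tau_t)$-Lipschitz, and

$$\prod_{t=1}^{T-1}(1-\rho\tau_t)\le\Big(\frac{1+2\kappa}{T+2\kappa}\Big)^2.\qquad∎$$

The two jammers create a secret initialization over the air. The protective effect of an unknown initialization was also observed in [5], [6].

## V. An Exactly Solvable Example

Take $F_n^t(x)=\|x\|^2/2$, $\rho=\theta=1$, static channels, one jammer and no receiver noise. Then $q=0$ and $b=\beta$, and Theorem 1 gives

$$\frac1{\phi_T}=\frac1\omega+\frac{\Sigma_T}{s},\qquad \Sigma_T=\sum_{t<T}\prod_{i<t}\big(1+\tau_i(\beta-1)\big)^2. \tag{7}$$

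The BS knows the iterates, so it has $T$ independent observations of $m^*$, each with variance $\beta^2s$. Its optimal MSE obeys (7) with $T/\beta^2$ in place of $\Sigma_T$.

For $\tau_t=2/(t+2)$, the product in (7) equals $\big[\Gamma(t+2\beta)/(\Gamma(2\beta)\Gamma(t+2))\big]^2$. Stirling's formula gives Table I.

**Table I. Information about $m^*$ for large $T$, in units of $1/s$**

| $\beta$ | Eve | BS |
|---|---|---|
| $1/2$ | $\to\pi^2/6$ | $4T$ |
| $3/4$ | $\sim(4/\pi)\ln T$ | $16T/9$ |
| $1$ | $T$ | $T$ |
| $3/2$ | $\sim T^3/12$ | $4T/9$ |

In general, $\phi_T=\Theta(T^{3-4\beta})$ for $\beta>3/4$. Eve recovers the model exactly in the limit if and only if $\beta\ge3/4$. She can thus afford a signal-to-jamming ratio about $2.5$ dB worse than that of the BS.

With a constant learning rate and $\beta>1$, $\Sigma_T$ grows exponentially in $T$. No rule that adds up per-round Fisher information can therefore bound what Eve learns.

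## VI. Conclusion

Per-round MSE-security protects the trained model when the mean regression coefficient $\bar b$ is below a threshold. Above the second threshold, Eve can remove the noise that she hears. A scheduler should therefore constrain $\bar b$ or $q_0$ in addition to $s_t$.

The attack assumes known loss shapes, unclipped gradients and bounded fading, and its constant depends on the dimension. Removing these restrictions remains open, as does the range between the two thresholds for non-quadratic losses.

## Appendix A: Proof of Lemma 1

Fix a coordinate $i$. Put $U=e_i(O)-m_i^*$ and $\mathcal I=\omega^{-1}+V$. Compare the law of $(m^*,O)$ with the law obtained by subtracting $h$ from $m_i^*$ and leaving $O$ unchanged. By the chain rule, their relative entropy is at most $\mathcal Ih^2/2$. By data processing, the same bound holds between the laws of $U$ and $U+h$.

Let $\psi(u)=R\tanh(u/R)$. The Donsker–Varadhan inequality with test function $-h\mathcal I\psi$ gives

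$$-h\mathcal I\,\mathbb E\psi(U)-\ln\mathbb E\,e^{-h\mathcal I\psi(U+h)}\le\mathcal Ih^2/2.$$

As $h\to0$, the left side equals $h^2\big(\mathcal I\,\mathbb E\psi'(U)-\tfrac12\mathcal I^2\operatorname{Var}\psi(U)\big)+o(h^2)$. Since $|\psi(u)|\le|u|$,

$$\mathcal I\,\mathbb EU^2\ge\mathcal I\operatorname{Var}\psi(U)\ge2\,\mathbb E\psi'(U)-1.$$

Let $R\to\infty$ and sum over $i$. ∎

## Appendix B: Proof of Theorem 1

We use the shifting argument of [14], [15]. Condition on all channel states and mini-batches; revealing the latter can only help Eve. Let $\Pi_t(x)$ be the law of $(z^t,\dots,z^{T-1})$ given $x^t=x$. We show by backward induction that

$$D\big(\Pi_t(x)\|\Pi_t(x')\big)\le V_t\|x-x'\|^2/2. \tag{8}$$

The case $t=T$ is trivial. For $t<T$, the Gaussian observation $z^t$ contributes at most $\theta^2\|x-x'\|^2/(2s_t)$.

Given $z^t$, (3) shows that the two laws of $x^{t+1}$ are $\mathcal N(y,\tau_t^2q_tI)$ and $\mathcal N(y+\Delta,\tau_t^2q_tI)$ for some $y$, where $\|\Delta\|\le a_t\|x-x'\|$. Fix $\alpha\in[0,1]$, and represent the two systems as follows:

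- In the first, $x^{t+1}=X$, where $X$ is Gaussian with mean $y$.
- In the second, $x^{t+1}=X+\alpha\Delta$, where $X$ is Gaussian with mean $y+(1-\alpha)\Delta$.

Apply the chain rule to $X$ and the later observations, and then discard $X$. By the induction hypothesis, the later observations contribute at most

$$\Big(\frac{(1-\alpha)^2}{\tau_t^2q_t}+\alpha^2V_{t+1}\Big)\frac{\|\Delta\|^2}2.$$

The choice $\alpha=1/(1+\tau_t^2q_tV_{t+1})$ gives (8). If $q_t=0$, then $\alpha=1$ and the first term is absent. Lemma 1, averaged over the conditioning, proves the bound.

In the quadratic case, (5) is the classical backward information filter. Indeed, the likelihood of $(z^t,\dots,z^{T-1})$ given $x^t=x$ has the form $\exp(-V_t\|x\|^2/2+\text{affine in }x)$. To see this by induction, note that averaging over $u^t$ replaces $V_{t+1}$ by $V_{t+1}/(1+\tau_t^2q_tV_{t+1})$. The linear map in (3) multiplies this by $a_t^2$, and $z^t$ adds $\theta^2/s_t$. The posterior of $m^*$ is therefore Gaussian with covariance $(\omega^{-1}+V_0)^{-1}I$. ∎

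## Appendix C: Proof of Theorem 2(1)

Put $\Lambda=\theta(1+b_+)$. Enlarge Eve's observation in round $t$ to consist of the state, the mini-batch losses, $u^t$ and $z^t$.

For two hypotheses $\mu,\mu'$, let $x^t$ and $\tilde x^t$ solve (3) with the same observations, starting from $-\mu$ and $-\mu'$. Put $\Delta^t=\tilde x^t-x^t$. Given the earlier rounds, only the conditional mean of $z^t$ depends on the hypothesis. The chain rule gives

$$D(P_\mu\|P_{\mu'})\le\frac{\theta^2}{2s_-}\sum_{t<T}\mathbb E_\mu\|\Delta^t\|^2. \tag{9}$$

By (3),

$$\Delta^{t+1}=\Delta^t-\tau_t\sum_nc_n^t\big(\nabla F_n^t(\tilde x^t)-\nabla F_n^t(x^t)\big).$$

The sum has norm at most $\Lambda\|\Delta^t\|$. By (4), its mean given the earlier rounds is $(1-\bar b)\big(\nabla F(\tilde x^t)-\nabla F(x^t)\big)$. Therefore

$$\mathbb E_\mu\|\Delta^{t+1}\|^2\le\big(1-2\tau_t(1-\bar b)\lambda_-+\tau_t^2\Lambda^2\big)\,\mathbb E_\mu\|\Delta^t\|^2.$$

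The hypothesis on $\bar b$ implies $2\tau_t(1-\bar b)\lambda_-\ge(1+4\varepsilon)/(t+2\kappa)$. Hence

$$\mathbb E_\mu\|\Delta^t\|^2\le e^{\Lambda^2\sum_{i\ge0}\tau_i^2}\Big(\frac{2\kappa}{t+2\kappa}\Big)^{1+4\varepsilon}\|\mu-\mu'\|^2.$$

This is summable in $t$. So (9) is at most $C_1\|\mu-\mu'\|^2/(2s_-)$ for every $T$, and Lemma 1 applies. ∎

## Appendix D: Proof of Theorem 2(2)

The error of Algorithm 1 at round $t$ depends on later rounds, and through them on the fading in round $t$. We therefore cannot take conditional expectations one round at a time. Instead, we average the fading over blocks of rounds, uniformly over the possible errors.

Throughout, $C$ denotes constants that depend only on $d,\rho,\theta,b_\pm,\varepsilon$. Fix any $\eta>0$ with $\eta^2\ge q_++\vartheta^2$. Put $\Lambda=\theta(1+b_+)$ and $\gamma=\frac12-2\varepsilon$. Let $\mathcal F_t$ be generated by $m^*$ and all rounds before $t$.

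**Step 1: The error recursion.** Define

$$\xi^t=u^t+\sum_nc_n^t\big(\nabla F_n^t(x^t)-\nabla F_n(x^t)\big),\qquad A_t(y)=\sum_nc_n^t\big(\nabla F_n(x^t+y)-\nabla F_n(x^t)\big).$$

Given $\mathcal F_t$, each coordinate of $\xi^t$ is centered and sub-Gaussian with variance proxy $C\eta^2$.

Equation (3) reads $f_t(x^t)=x^{t+1}+\tau_tb_tz^t+\tau_t\xi^t$. Hence the error $\delta^t=\hat x^t-x^t$ satisfies $f_t(x^t+\delta^t)-f_t(x^t)=\delta^{t+1}-\tau_t\xi^t$. Equivalently,

$$\delta^t=\delta^{t+1}+\tau_tA_t(\delta^t)-\tau_t\xi^t,\qquad\delta^T=-x^T. \tag{10}$$

For fixed $y$, (4) gives

$$\bar A_t(y):=\mathbb E[A_t(y)\mid\mathcal F_t]=(1-\bar b)\big(\nabla F(x^t+y)-\nabla F(x^t)\big).$$

Both $A_t$ and $\bar A_t$ are $\Lambda$-Lipschitz and vanish at $0$. The hypothesis on $\bar b$ gives

$$\langle y,\bar A_t(y)\rangle\le\max\{1-\bar b,0\}\,\lambda_+\|y\|^2\le\tfrac12\gamma\rho\|y\|^2. \tag{11}$$

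**Step 2: Good blocks.** Let $\nu=\lceil1/\varepsilon\rceil$. For $k\ge1$, put

$$t_k=k^\nu,\qquad\mathcal T_k=\{t_k,\dots,t_{k+1}-1\},\qquad\eta_k=\eta k^{-\nu/2}.$$

Since $\tau_t\le\frac2\rho\ln\frac{t+1}t$ for $t\ge1$,

$$S_k:=\sum_{t\in\mathcal T_k}\tau_t\le\frac{2\nu}{\rho k},\qquad\sum_{t\in\mathcal T_k}\tau_t^2\le Ck^{-\nu-1}. \tag{12}$$

Call block $k$ *good* if

$$\max_{t\in\mathcal T_k}\Big\|\sum_{i=t}^{t_{k+1}-1}\tau_i\xi^i\Big\|\le\eta_k\quad\text{and}\quad\sup_{\|y\|\le\eta}\Big\|\sum_{t\in\mathcal T_k}\tau_t\big(A_t(y)-\bar A_t(y)\big)\Big\|\le\eta_k. \tag{13}$$

This event does not depend on $T$.

For a fixed $t$ or a fixed $y$, each coordinate of these sums is a sum of martingale differences. By (12), its total variance proxy is at most $C\eta^2k^{-\nu-1}$. By the Azuma–Hoeffding inequality, its modulus exceeds $\eta_k/(2\sqrt d)$ with probability at most $2e^{-k/C}$.

The second sum in (13) is $C$-Lipschitz in $y$. It therefore suffices to bound it by $\eta_k/2$ on a net of at most $Ck^{\nu d/2}$ points. A union bound over the coordinates, the rounds of the block and the net gives

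$$\Pr[\text{block }k\text{ is not good}]\le Ce^{-k/C}. \tag{14}$$

This estimate uses no bound on $x^t$, which is why the jamming power does not enter $C_2$.

**Step 3: Crossing a good block.** Suppose that block $k$ is good, that $\Lambda S_k\le1/2$, and that $y=\delta^{t_{k+1}}$ has norm at most $\eta$. Let $M=\max_{t\in\mathcal T_k}\|\delta^t-y\|$. By (10) and (13), $M\le\Lambda S_k(M+\|y\|)+\eta_k$, so

$$M\le2\Lambda S_k\|y\|+2\eta_k.$$

Sum (10) over the block. Replace $A_t(\delta^t)$ first by $A_t(y)$ and then by $\bar A_t(y)$. This gives

$$\Big\|\delta^{t_k}-y-\sum_{t\in\mathcal T_k}\tau_t\bar A_t(y)\Big\|\le\Lambda S_kM+2\eta_k\le2\Lambda^2S_k^2\|y\|+3\eta_k.$$

By (11),

$$\Big\|y+\sum_{t\in\mathcal T_k}\tau_t\bar A_t(y)\Big\|^2\le\big(1+\gamma\rho S_k+\Lambda^2S_k^2\big)\|y\|^2.$$

Combining these bounds with (12), we obtain

$$\|\delta^{t_k}\|\le\exp\Big(\frac{\nu\gamma}k+\frac C{k^2}\Big)\|\delta^{t_{k+1}}\|+3\eta_k. \tag{15}$$

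Take $T=t_K$, and suppose that (15) holds for the blocks $k,\dots,K-1$. Since $\nu(\frac12-\gamma)\ge2$, iteration gives

$$\|\delta^{t_k}\|\le CK^{\nu\gamma}\|x^T\|+C\eta\sum_{i\ge k}i^{\nu\gamma-\nu/2}\le C_0\Big(T^\gamma\|x^T\|+\frac\eta k\Big) \tag{16}$$

for a constant $C_0\ge1$.

Let $k_*$ be the least integer $k\ge\max\{2C_0,4\nu\Lambda/\rho\}$ such that every block from $k$ on is good. By (14), $\Pr[k_*\ge k]\le Ce^{-k/C}$. Define

$$\mathcal E_K=\big\{k_*\le K,\ \ C_0T^\gamma\|x^T\|\le\eta/2\big\}.$$

On $\mathcal E_K$ we have $\|\delta^{t_K}\|\le\eta$, and the right side of (16) is at most $\eta$ for every $k\ge k_*$. By backward induction, the hypotheses of this step hold for all blocks $k_*,\dots,K-1$. Thus $\|\delta^{t_*}\|\le\eta$ on $\mathcal E_K$, where $t_*=t_{k_*}$.

**Step 4: The early rounds.** By (6), $f_0^{-1}$ is $(\kappa/b_-)$-Lipschitz, and $f_t^{-1}$ is $(1+2\kappa/t)$-Lipschitz for $t\ge1$. Hence, on $\mathcal E_K$,

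$$\|\hat m-m^*\|=\|\delta^0\|\le W:=C\,t_*^{2\kappa}\Big(\eta+\sum_{t<t_*}\|\xi^t\|\Big).$$

The variable $W$ does not depend on $K$. Since $\mathbb E\|\xi^t\|^4\le C\eta^4$, the Cauchy–Schwarz and Minkowski inequalities give

$$\mathbb EW^2\le C\eta^2\sum_kt_k^{4\kappa+2}\Pr[k_*=k]^{1/2}\le C\eta^2. \tag{17}$$

**Step 5: The limit.** By (4), $\mathbb E[\tilde g^t\mid\mathcal F_t]=\nabla F(x^t)$. Also, $\mathbb E[\|\tilde g^t\|^2\mid\mathcal F_t]\le2\theta^2\|x^t\|^2+D_0$ for a finite $D_0$, which may depend on the jamming power. Therefore

$$\mathbb E\|x^{t+1}\|^2\le(1-2\rho\tau_t+2\theta^2\tau_t^2)\,\mathbb E\|x^t\|^2+D_0\tau_t^2.$$

For large $t$ the coefficient is at most $1-2/t$, and induction yields $\mathbb E\|x^T\|^2=O(1/T)$. Since $\gamma<1/2$, it follows that $\Pr[\mathcal E_K]\to1$ as $K\to\infty$.

Let $\pi_R$ be the projection onto the centered ball of radius $R$. Then

$$\|\pi_R\hat m-m^*\|\le W+2R\,\mathbf 1_{\mathcal E_K^c}+\|\pi_Rm^*-m^*\|.$$

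Take $L^2$ norms, and let first $K\to\infty$ and then $R\to\infty$. By (17), $d\,\phi_\infty\le\mathbb EW^2\le C\eta^2$. Letting $\eta^2$ decrease to $q_++\vartheta^2$ completes the proof. ∎
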